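\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assum}{Assumption}[section]
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\newcommand{\real}{\mathbb{R}}
\newcommand{\hyp}{\mathbb{H}}
\newcommand{\epc}{\mathbb{E}}
\newcommand{\prb}{\mathbb{P}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bg}{F_{\mathrm{bg}}}
\newcommand{\Kd}{K_{\mathrm{det}}}
\newcommand{\Kr}{K_{\mathrm{ran}}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\large\bf Stochastic Nonconvex Optimization on Euclidean and Hyperbolic Spaces:\\
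Nearly Tight Complexity up to Dimension Three\\ and a Jump in Dimension Four}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
The number of stochastic gradients needed to find an $\eps$-stationary point is studied on a Hadamard manifold of fixed dimension $n$ with sectional curvature at least $\kappa$.
The objective is $L$-smooth and may be nonconvex, the initial gap is at most $\Delta$, and the gradient noise has variance at most $\sigma^2$.
For $n\le3$ and small $\eps$, a method with batch size $b$ is shown to need only $L\Delta/\eps^2+\zeta\sigma^2/(b\eps^2)$ steps, up to logarithmic factors, where $\zeta=\max\{1,\sqrt{|\kappa|}\Delta/\eps\}$.
On Euclidean spaces ($\kappa=0$) and on manifolds with exponential volume growth, the second term is necessary for all algorithms and the first for deterministic ones.
Up to logarithms, the optimal number of samples is therefore $\eps^{-2}$ on Euclidean spaces of dimension at most three, and $\eps^{-3}$ on hyperbolic spaces of dimension two and three and on the $2\times2$ positive definite matrices.
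The standard guarantee for Riemannian stochastic gradient descent is $\eps^{-4}$.
Dimension three is an exact threshold for constant curvature: for every $n\ge4$, any algorithm needs at least $\eps^{-2-1/16}$ samples on Euclidean space and $\eps^{-3-1/32}$ on hyperbolic space.

\section{Introduction}
Many learning problems have a parameter that lies on a Riemannian manifold \cite{absil}.
This paper concerns Hadamard manifolds, the complete simply connected manifolds of nonpositive curvature.
They include Euclidean space $\real^n$, hyperbolic space $\hyp^n$, and the symmetric positive definite (SPD) matrices with the affine-invariant metric.

The dimension of these manifolds can be small in applications.
Sarkar \cite{sarkar} showed that finite trees embed in the hyperbolic plane with arbitrarily low distortion, and Nickel and Kiela \cite{nickel} used hyperbolic space to represent hierarchies with few coordinates.
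Small SPD matrices occur in image processing \cite{pennec}, and the manifold $\mathcal S^2_{++}$ of $2\times2$ SPD matrices has dimension three.

The standard algorithm for noisy gradients is Riemannian stochastic gradient descent (RSGD), due to Bonnabel \cite{bonnabel}.
Sakai and Iiduka \cite{si} analyzed its mini-batch form on Hadamard manifolds.
They studied how the number of steps $K$ and the stochastic first-order oracle (SFO) complexity $Kb$ depend on the batch size $b$.
For an $L$-smooth function with initial gap $\Delta$ and noise variance $\sigma^2$, tuning the step size in \cite[Theorem 3.4]{si} shows that
\begin{equation}\label{eq:rsgd}
K=\mathcal O\left(\frac{L\Delta}{\eps^2}\left(1+\frac{\sigma^2}{b\eps^2}\right)\right)
\end{equation}
steps suffice to find a point with gradient norm at most $\eps$.
Arjevani and others \cite{arjevani} proved that the resulting SFO complexity $\eps^{-4}$ is optimal in Euclidean space if the dimension may grow polynomially in $1/\eps$.
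Their theorem does not apply to a fixed manifold.

Fixed dimension has been studied for exact oracles in Euclidean space.
Vavasis \cite{vavasis}, Bubeck and Mikulincer \cite{bm}, and Hollender and Zampetakis \cite{hz} developed methods that use function values to confine a stationary point to a shrinking box.
Chewi, Bubeck, and Salim \cite{cbs} treated dimension one.
For exact values and gradients, gradient descent was recently shown to be optimal among randomized algorithms for $n\ge7$ \cite{seven}, and optimal up to logarithms for $n\ge6$ but not for $3\le n\le5$ \cite{six}.
On curved spaces, Hamilton and Moitra \cite{hm} and Criscitiello and Boumal \cite{cb} showed that volume growth makes geodesically convex problems harder.
Criscitiello \cite{criscitiello} and Wu and others \cite{wu} proved that the curvature factor in the subgradient bound of Zhang and Sra \cite{zs} is necessary for deterministic algorithms in high dimension.

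We determine the SFO complexity of the noisy nonconvex problem, up to logarithmic factors, on $\real^n$ for $n\le3$ and on $\hyp^2$, $\hyp^3$, and $\mathcal S^2_{++}$.
Suppose that $n\le3$, the curvature is at least $\kappa$, and $\eps$ is small.
Theorem \ref{thm:upper} replaces the product in \eqref{eq:rsgd} by a sum:
\begin{equation}\label{eq:main}
K=\tilde{\mathcal O}\left(\frac{L\Delta}{\eps^2}+\frac{\zeta\sigma^2}{b\eps^2}\right),\qquad
\zeta:=\max\left\{1,\frac{\sqrt{|\kappa|}\,\Delta}{\eps}\right\}.
\end{equation}
Within a factor of two, $\zeta$ is the curvature factor of \cite{zs} at radius $\Delta/\eps$.
If $\kappa=0$ or the volume grows exponentially, the second term is necessary even for convex functions and randomized algorithms (Theorem \ref{thm:fano}).
Thus nonconvexity does not increase the exponent of the SFO complexity on these spaces.
The first term is necessary for deterministic algorithms (Theorem \ref{thm:det}).
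For those algorithms we obtain the relation between $K$ and $b$ at every batch size, up to logarithms (Theorem \ref{thm:critical}).

We also prove that the restriction $n\le3$ cannot be relaxed.
For every $n\ge4$, the SFO complexity on $\real^n$ and $\hyp^n$ exceeds the bound \eqref{eq:main} with $b=1$ by a power of $1/\eps$ (Theorem \ref{thm:four}).
We do not determine the exact exponent for $n\ge4$.
Table \ref{tab:results} summarizes the results.

The threshold has the following origin.
Estimating $f(z)-f(y)$ from noisy gradients has a cost proportional to $d(y,z)^2$.
The walls of a box have dimension $n-1$, and a fine net of them can be joined by a tree whose \emph{squared} edge lengths have at most a logarithmic sum when $n-1\le2$.
Our algorithm combines this observation with the trapping invariant of \cite{bm,hz}.
In dimension four there is enough room to hide a narrow valley from such a search.
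Our construction builds on the hidden valleys of \cite{vavasis} and the random masking of \cite{arjevani}.
Its new ingredient is a way to restart the valley at the noise level polynomially many times.

Section \ref{sec:prelim} states the problem and three lemmas.
Section \ref{sec:main} proves the upper and lower bounds and derives the critical batch size.
Section \ref{sec:conclusion} gives a summary and the remaining questions.

\begin{table}[htbp]
\centering
\caption{Exponent $p$ in the SFO complexity $\eps^{-p}$, ignoring logarithms, for fixed $L,\Delta,\sigma>0$ and fixed curvature. The lower bounds hold for randomized algorithms.\label{tab:results}}
\begin{tabular}{lccc}
\toprule
Manifold & RSGD bound \eqref{eq:rsgd} & New upper bound & Lower bound\\
\midrule
$\real$, $\real^2$, $\real^3$ & $4$ & $2$ & $2$ (see also \cite{foster})\\
$\hyp^2$, $\hyp^3$, $\mathcal S^2_{++}$ & $4$ & $3$ & $3$\\
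$\real^4$ & $4$ & $3$ & $2+1/16$\\
$\hyp^4$ & $4$ & $7/2$ & $3+1/32$\\
$\real^n$, $n\ge5$ & $4$ & -- & $2+1/16$\\
$\hyp^n$, $n\ge5$ & $4$ & -- & $3+1/32$\\
\bottomrule
\end{tabular}
\end{table}

\section{Mathematical Preliminaries}\label{sec:prelim}
Let $M$ be an $n$-dimensional Hadamard manifold with sectional curvatures in $[\kappa,0]$, and put $\nu:=\sqrt{|\kappa|}$.
We write $d$ for the distance, $B(x,t)$ for a closed ball, and $\Exp_x:T_xM\to M$ for the exponential map, which is a diffeomorphism.
A differentiable function $f$ is \emph{$L$-smooth} if $\grad f(x)$ and the parallel transport of $\grad f(y)$ along the geodesic to $x$ differ by at most $L\,d(x,y)$, for all $x,y$.
Such a function satisfies
\begin{equation}\label{eq:descent}
f(\Exp_x(v))\le f(x)+\ip{\grad f(x)}{v}+\frac L2\norm{v}^2 .
\end{equation}
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $n$ and may change from line to line.

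\subsection{Riemannian stochastic optimization problem}
The data $M$, $x_0\in M$, and $L,\Delta,\sigma,\eps>0$ are known.
The objective $f$ is an unknown $L$-smooth function with $f(x_0)-\inf f\le\Delta$.
It is accessed as in \cite{si}:
\begin{enumerate}[label=(C\arabic*)]
\item An SFO call at $x$ draws a fresh independent sample $\xi$ and returns $\mathsf G_\xi(x)\in T_xM$, where $\epc[\mathsf G_\xi(x)]=\grad f(x)$ and $\epc[\norm{\mathsf G_\xi(x)-\grad f(x)}^2]\le\sigma^2$.
\item In one \emph{step}, the algorithm chooses a point and receives the average of $b$ SFO calls at that point.
\end{enumerate}
Function values are not available.
The query points and the output may depend measurably on all earlier answers, and may lie anywhere in $M$.
An algorithm is \emph{deterministic} if it has no randomness other than that of the oracle.

Let $\Kr(b)$ be the least $K$ for which some randomized $K$-step algorithm outputs a point $x$ with $\norm{\grad f(x)}\le\eps$ with probability at least $2/3$, for every admissible function and oracle.
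Define $\Kd(b)\ge\Kr(b)$ in the same way for deterministic algorithms.
One step with batch size $b$ can be simulated by $b$ steps with batch size one, so the optimal SFO complexity is $\min_b b\Kr(b)=\Kr(1)$.
Throughout, we assume that
\begin{equation}\label{eq:small}
\eps^2\le L\Delta/32,\qquad \nu\eps\le L/4 .
\end{equation}

\subsection{Useful Lemmas}
The first lemma collects standard facts from comparison geometry \cite{tsakai,hih}.

\begin{lemma}\label{lem:geom}
\begin{enumerate}[label=(\roman*)]
\item $\Exp_x^{-1}$ is $1$-Lipschitz, and $\Exp_x$ is $e^{\nu t}$-Lipschitz on the ball of radius $t$ about $0$.
\item Away from $z$, the function $t=d(\cdot,z)$ satisfies $0\preceq\Hess t\preceq(1/t+\nu)\,\mathrm{Id}$.
\item Every Busemann function on $M$ is $\nu$-smooth and has a gradient of norm one.
\end{enumerate}
\end{lemma}

The next lemma shows that a net of spacing $w$ detects the low values of $f$ on any set up to an error of order $w^2$.

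\begin{lemma}\label{lem:net}
Let $\Sigma,P\subset M$, and suppose that every point within distance $w$ of $\Sigma$ is within distance $w$ of a point of $P$.
Then, for each $y\in\Sigma$, there is $z\in P$ such that $d(y,z)\le2w$ and $f\le f(y)+2Lw^2$ on the geodesic from $y$ to $z$.
\end{lemma}
\begin{proof}
Write $\grad f(y)=\norm{\grad f(y)}u$ with $\norm u=1$, and take $z\in P$ within distance $w$ of $\Exp_y(-wu)$.
By Lemma \ref{lem:geom}(i), $v:=\Exp_y^{-1}(z)$ satisfies $\norm{v+wu}\le w$.
Hence $\norm v\le2w$ and $\ip uv\le0$.
Apply \eqref{eq:descent} to $tv$ for $t\in[0,1]$.
\end{proof}

Differences of function values can be recovered by integration.

\begin{lemma}\label{lem:edge}
Let $y,z\in M$, $\rho>0$, and $\delta\in(0,1/2)$.
A deterministic procedure estimates $f(z)-f(y)$ within $\rho$, with probability at least $1-\delta$, in at most
\[
C\log\frac1\delta\left(1+d(y,z)^2\left(\frac L\rho+\frac{\sigma^2}{b\rho^2}\right)\right)\quad\text{steps.}
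\]
\end{lemma}
\begin{proof}
Assume that $t:=d(y,z)>0$, and let $\gamma:[0,1]\to M$ be the geodesic from $y$ to $z$.
The function $\ip{\grad f(\gamma)}{\dot\gamma}$ is $Lt^2$-Lipschitz and has integral $f(z)-f(y)$.
Average its noisy values at $J:=\lceil t^2(2L/\rho+16\sigma^2/(b\rho^2))\rceil$ equally spaced points.
The bias is at most $Lt^2/J\le\rho/2$, and the variance is at most $t^2\sigma^2/(bJ)\le\rho^2/16$.
By Chebyshev's inequality, the error exceeds $\rho$ with probability at most $1/4$.
By Hoeffding's inequality, the median of $\mathcal O(\log(1/\delta))$ independent repetitions has the required property.
\end{proof}

\section{Complexity of Stochastic Nonconvex Optimization on Hadamard Manifold}\label{sec:main}
We first prove an upper bound, then lower bounds that match it for $n\le3$, and then a larger lower bound for $n\ge4$.

\subsection{Convergence of Stochastic Trapping Method}
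With the convention $1/0=\infty$, put
\[
r:=\min\left\{\frac\Delta\eps,\frac1\nu\right\},\qquad\Gamma:=\frac{Lr}\eps\ge1,\qquad\text{so that}\qquad
\zeta=\frac{\Delta}{\eps r},\qquad\zeta\Gamma=\frac{L\Delta}{\eps^2}.
\]
Given a base point $p$, identify $T_pM$ with $\real^n$ by an orthonormal basis.
A \emph{box} is a product of closed intervals contained in $[-r,r]^n$.
Since $\nu r\le1$, the map $\Exp_p$ is $C$-Lipschitz on $[-r,r]^n$.
Fix $C_0\ge1$, depending only on $n$, such that the image of a box with sides at most $\ell$ has diameter at most $C_0\ell$.
Put
\[
\Lambda:=\left\lceil\log_2\frac{2C_0L\Delta}{\eps^2}\right\rceil,\qquad
\delta:=\frac1{3(10\zeta+1+\Lambda)},\qquad
\rho(\ell):=\frac{\eps\ell}{400\Lambda}.
\]
The following lemma is where the dimension enters. We write $t_+:=\max\{t,0\}$.

\begin{lemma}\label{lem:scan}
Let $Q$ be a box with sides at most $\ell\le2r$, let $x\in\Exp_p(Q)$, and put $\rho:=\rho(\ell)$.
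Let $\Sigma$ be the image under $\Exp_p$ of the intersection of $Q$ with a union of at most $9n$ hyperplanes, each normal to a coordinate axis.
There is a deterministic procedure $\mathrm{Scan}(x,\Sigma,\ell)$ that returns a finite set $P\ni x$ and numbers $\hat f(z)$, $z\in P$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For each $y\in\Sigma$, there is $z\in P$ such that $d(y,z)\le2\rho/\eps$ and $f\le f(y)+2\rho$ on the geodesic from $y$ to $z$.
\item With probability at least $1-\delta$, $|\hat f(z)-(f(z)-f(x))|\le\rho$ for all $z\in P$.
\item The number of steps is at most $C\Lambda^6(\Lambda^2\Gamma)^{(n-3)_+/2}\bigl(\Gamma+\sigma^2/(b\eps^2)\bigr)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $I$ be the least positive integer for which $w:=2^{-I}\ell$ satisfies $Lw^2\le\rho$ and $\eps w\le\rho$.
Then $4^I\le C\Lambda^2\Gamma$ and $I\le C\Lambda$.
Let $X$ consist of $x$ and all points within distance $w$ of $\Sigma$.
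Put $P_0:=\{x\}$.
For $i=1,\dots,I$, extend $P_{i-1}$ to a maximal $2^{-i}\ell$-separated subset $P_i$ of $X$.
Lemma \ref{lem:net} gives (i) for $P:=P_I$.

The set $\Sigma$ is covered by $C2^{i(n-1)}$ balls of radius $2^{-i}\ell$, so $X$ is covered by $C2^{i(n-1)}$ balls of twice that radius.
By Lemma \ref{lem:geom}(i) and $\nu\ell\le2$, each of the larger balls contains at most $C$ points of $P_i$.
Thus $|P_i|\le C2^{i(n-1)}$.

Join each point of $P_i\setminus P_{i-1}$ to a nearest point of $P_{i-1}$, which is at distance at most $C2^{-i}\ell$.
This gives a tree with root $x$ and depth at most $I$.
Apply Lemma \ref{lem:edge} to every edge with accuracy $\rho/I$ and failure probability $\delta/|P|$.
Let $\hat f(z)$ be the sum of the estimates along the path from $x$ to $z$.
A union bound gives (ii).

Since $\log(|P|/\delta)\le C\Lambda$ and $1\le4^{I-i}$, the number of steps is at most
\[
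C\Lambda\sum_{i=1}^I2^{i(n-1)}4^{-i}\left(4^I+\frac{IL\ell^2}{\rho}+\frac{I^2\sigma^2\ell^2}{b\rho^2}\right)
\le C\Lambda^5\left(\Gamma+\frac{\sigma^2}{b\eps^2}\right)\sum_{i=1}^I2^{i(n-3)} .
\]
The last sum is at most $I\,2^{I(n-3)_+}$, which gives (iii).
\end{proof}

We use the following Riemannian form of the invariant in \cite{hz}.

\begin{definition}
A pair consisting of a box $Q$ and a point $x\in\Exp_p(Q)$ is an \emph{$\alpha$-trap} if $f(y)>f(x)-\alpha\,d(x,y)$ for all $y\in\Exp_p(\partial Q)$.
\end{definition}

Because the inequality is strict, the point $x$ of a trap does not lie on the boundary.
Algorithm \ref{alg:trap} descends until it finds a trap and then shrinks that trap.

\begin{algorithm}
\caption{Stochastic trapping method.\label{alg:trap}}
\begin{algorithmic}[1]
\State $p\gets x_0$, $Q\gets[-r,r]^n$, $\ell\gets2r$.
\State Run $\mathrm{Scan}(p,\Exp_p(\partial Q),\ell)$. If $\hat f(z)\le-\eps r/8$ for some $z\in P$, set $p\gets z$ and repeat this line. Abort if more than $10\zeta$ such moves are called for.
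\State $x\gets p$, $\alpha\gets\eps/4$.
\For{$\Lambda$ rounds}
\State $\Sigma\gets\Exp_p(\{v\in Q:v_j\in(\ell/8)\mathbb Z\text{ for some }j\})$. Run $\mathrm{Scan}(x,\Sigma,\ell)$.
\State Put $\hat\psi(x):=0$ and $\hat\psi(z):=\hat f(z)+\rho(\ell)+\alpha\,d(x,z)$ for $z\ne x$.
\State Let $x'$ minimize $\hat\psi$ over $P\cap\Exp_p(Q)$.
\State Let $Q^+$ be the cube of side $3\ell/8$ formed by a cell of the grid $(\ell/8)\mathbb Z^n$ containing $\Exp_p^{-1}(x')$ and the cells that touch it.
\State $Q\gets Q\cap Q^+$, $x\gets x'$, $\ell\gets\ell/2$, $\alpha\gets\alpha+\eps/(4\Lambda)$.
\EndFor
\State \Return $x$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $M$ be an $n$-dimensional Hadamard manifold with sectional curvature at least $\kappa$, and suppose \eqref{eq:small}.
With probability at least $2/3$, Algorithm \ref{alg:trap} returns a point $x$ with $\norm{\grad f(x)}\le\eps$.
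Its number of steps, and hence $\Kd(b)$, is at most
\[
C\Lambda^7(\Lambda^2\Gamma)^{(n-3)_+/2}\left(\frac{L\Delta}{\eps^2}+\frac{\zeta\sigma^2}{b\eps^2}\right).
\]
\end{theorem}
\begin{proof}
There are at most $10\zeta+1+\Lambda\le C\Lambda\zeta$ scans.
Lemma \ref{lem:scan}(iii) gives the number of steps.
With probability at least $2/3$, all scans satisfy Lemma \ref{lem:scan}(ii), and we assume that they do.

\emph{Finding a trap.}
In line 2 we have $\rho\le\eps r/200$, so each move lowers $f$ by at least $\eps r/10$.
There are thus at most $10\Delta/(\eps r)=10\zeta$ moves, and the algorithm does not abort.
When the moves stop, Lemma \ref{lem:scan} shows that every $y\in\Exp_p(\partial Q)$ satisfies
\[
f(y)>f(p)-\frac{\eps r}8-3\rho>f(p)-\frac\eps4\,d(p,y).
\]
Hence $(Q,p)$ is an $(\eps/4)$-trap.

\emph{Shrinking the trap.}
Suppose that a round starts with an $\alpha$-trap $(Q,x)$ with sides at most $\ell$, where $\alpha\le\eps/2$.
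Put $\psi(z):=f(z)-f(x)+\alpha\,d(x,z)$, so that $\psi\le\hat\psi\le\psi+2\rho$ on $P$.
The choice of $x'$ gives $\psi(x')\le0$.
By the triangle inequality, $(Q,x')$ is therefore also an $\alpha$-trap.
The choice of $x'$ also gives $\psi(x')\le\psi(z)+2\rho$, and hence
\begin{equation}\label{eq:cand}
f(z)\ge f(x')-\alpha\,d(x',z)-2\rho
\end{equation}
for all $z\in P\cap\Exp_p(Q)$.
The trap property gives \eqref{eq:cand} for all $z\in\Exp_p(\partial Q)$ as well.

Let $y\in\Sigma$.
The geodesic in Lemma \ref{lem:scan}(i) either ends in $P\cap\Exp_p(Q)$ or meets $\Exp_p(\partial Q)$.
In both cases it contains a point $z$ that satisfies \eqref{eq:cand}, $f(z)\le f(y)+2\rho$, and $\alpha\,d(y,z)\le\rho$.
Therefore
\[
f(y)\ge f(x')-\alpha\,d(x',y)-5\rho\qquad(y\in\Sigma).
\]
Every point $y\in\Exp_p(\partial(Q\cap Q^+))$ either lies in $\Exp_p(\partial Q)$, or lies in $\Sigma$ and has $d(x',y)\ge\ell/8$ by Lemma \ref{lem:geom}(i).
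Since $5\rho<(\eps/(4\Lambda))(\ell/8)$, the pair $(Q\cap Q^+,x')$ is an $(\alpha+\eps/(4\Lambda))$-trap with sides at most $\ell/2$.

\emph{The output.}
After $\Lambda$ rounds we have an $(\eps/2)$-trap whose image has diameter at most $2C_0r2^{-\Lambda}\le\eps/L$.
If $\grad f(x)\ne0$, the geodesic from $x$ in the direction $-\grad f(x)$ meets the boundary at some distance $t\in(0,\eps/L]$.
The trap property and \eqref{eq:descent} give $-\eps t/2<-t\norm{\grad f(x)}+Lt^2/2$.
Hence $\norm{\grad f(x)}<\eps$.
\end{proof}

\subsection{Matching Lower Bounds up to Dimension Three}
The two bounds in this subsection hold in every dimension. The first requires the following assumption.

\begin{assum}\label{asm:growth}
Either $\kappa=0$, or there is $c_0>0$ such that $\operatorname{vol}B(x_0,t)\ge c_0\nu^{-n}e^{c_0\nu t}$ for all $t\ge1/\nu$.
\end{assum}

The assumption holds for $\hyp^n$ ($n\ge2$) of curvature $\kappa$, with $c_0$ depending only on $n$.
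It also holds for $\mathcal S^2_{++}$, which is the product of a line and a hyperbolic plane.
The proof below applies the packing idea of \cite{hm,cb} to the gradient norm.
For $\kappa=0$, a lower bound of this order is known \cite{foster}.

\begin{theorem}\label{thm:fano}
Suppose \eqref{eq:small} and Assumption \ref{asm:growth}.
Then $\Kr(b)\ge c\,\zeta\sigma^2/(b\eps^2)$, where $c$ depends only on $n$ and $c_0$.
This remains true if $f$ is known to be geodesically convex and the noise to be Gaussian.
\end{theorem}
\begin{proof}
Put $\ell:=4\eps/L\le1/\nu$, and let $Z$ be a $2\ell$-separated subset of $B(x_0,\Delta/(2\eps))$ of largest cardinality.
Placing points along a diameter shows that $|Z|\ge4$.
If $\kappa<0$, the balls of radius $2\ell$ about $Z$ cover $B(x_0,\Delta/(2\eps))$, and each has volume at most $C\nu^{-n}$.
Assumption \ref{asm:growth} then gives $\log|Z|\ge c_0\nu\Delta/(2\eps)-C$, with $C$ depending also on $c_0$.
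In all cases, $\log|Z|\ge c\zeta$.

For $z\in Z$, define the convex function $f_z:=2\eps\sqrt{\ell^2+d(\cdot,z)^2}$.
By Lemma \ref{lem:geom}(ii), its Hessian has norm at most $2\eps(1/\ell+\nu)\le L$.
Moreover, $f_z(x_0)-\inf f_z\le\Delta$ and $\norm{\grad f_z}\le2\eps$.
If $\norm{\grad f_z(x)}\le\eps$, then $d(x,z)<\ell$, so a correct output identifies $z$.

Draw $z$ uniformly from $Z$, and let the oracle add Gaussian noise with covariance $(\sigma^2/n)\,\mathrm{Id}$.
At any query point, the Kullback--Leibler divergence of one sample from pure noise is at most $2n\eps^2/\sigma^2$.
By the chain rule, the mutual information between $z$ and the transcript of $K$ steps is at most $2nKb\eps^2/\sigma^2$.
By Fano's inequality, success with probability $2/3$ requires this information to be at least $\frac23\log|Z|-\log2\ge\frac16\log|Z|$.
\end{proof}

The second bound carries the one-dimensional resisting oracle of \cite{cbs} over to $M$.

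\begin{theorem}\label{thm:det}
Suppose \eqref{eq:small}. Then $\Kd(b)\ge L\Delta/(16\eps^2)$ for every $b$.
\end{theorem}
\begin{proof}
Let $\beta$ be a Busemann function.
Answer every query $x$ of a deterministic $K$-step algorithm with $2\eps\grad\beta(x)$, without noise.
Let $A\subset\real$ be the set of values of $\beta$ at the $K$ queries and at the output.
Define $f:=\psi\circ\beta$, where $\psi'(t):=(2\eps-(L/2)\operatorname{dist}(t,A))_+$.
This function is consistent with all the answers and has gradient norm $2\eps$ at the output.
It is $L$-smooth because $L/2+2\eps\nu\le L$, and $\sup f-\inf f\le8(K+1)\eps^2/L$.
A correct algorithm must therefore have $K+1>L\Delta/(8\eps^2)\ge4$, which gives the claim.
\end{proof}

\subsection{Lower Bound in Dimension Four and Higher}
In this subsection $n\ge4$.
We work in $\real\times\real^{n-1}$ with coordinates $(s,y)$ and metric $ds^2+e^{2\mu s}|dy|^2$, which has constant curvature $-\mu^2$.
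We write $\nabla^\perp:=e^{-\mu s}\nabla_y$, so that $\norm{\grad F}^2=(\partial_sF)^2+|\nabla^\perp F|^2$.
Let $\varrho$ be the distance to the origin $o$.
For $\mu>0$,
\begin{equation}\label{eq:dist}
\cosh\mu\varrho=\cosh\mu s+\tfrac12\mu^2e^{\mu s}|y|^2 .
\end{equation}
It follows that $\varrho$ increases with $|y|$, that $\varrho\ge|s|$ and $|\nabla^\perp\varrho|\le|y|/\varrho$, and that $\partial_s\varrho>0$ for $s>0$.
These facts also hold for $\mu=0$.

The hard function consists of the background $\bg:=\sqrt{1+\varrho^2}$ and a chain of flat-bottomed \emph{wells}.
As $s$ increases, the current well deepens at rate $2$, so its floor descends while the background ascends.
Each well is born very small on the wide floor of its predecessor.
It drifts in a random direction, takes over the depth of the predecessor, and then widens.
Its small initial size makes its direction expensive to learn.
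In hyperbolic space, every $m$th well is left in place, which resets the depth and allows the chain to continue.

\paragraph{Parameters.}
Let $H$ be large; the notation $o(\cdot)$ refers to $H\to\infty$.
Put
\[
R:=H^{5/6},\qquad D:=H^{29/30},\qquad m:=\lfloor H^{1/31}\rfloor,\qquad N:=qm .
\]
Here either $\mu=0$ and $q=1$, or $\mu=10(\log H)/H$ and $q$ is a positive integer.
Thus $\sqrt H\ll R\ll D$, $mD=o(H)$, and $\mu D=o(1)$.
Let $s_0:=-10$.
For $0\le i\le N$, let $s_{i+1}-s_i$ equal $H$ if $i\equiv0$ or $1\pmod m$, and $D$ otherwise.
Call the indices $m,2m,\dots,N-m$ \emph{permanent}; there are none if $q=1$.
Put $\lambda_i:=10/\mu$ for permanent $i$ and $\lambda_i:=10R$ otherwise.

Let $\eta$ be the smooth function that equals $1$ on $(-\infty,1]$, $0$ on $[2,\infty)$, and $\bigl(1+\exp(\frac1{2-t}-\frac1{t-1})\bigr)^{-1}$ in between.
It is nonincreasing and satisfies
\begin{equation}\label{eq:eta}
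\min\{\eta,1-\eta\}\le|\eta'| .
\end{equation}
Put $\chi(t):=\eta(2-t)$, which rises from $0$ to $1$ on $[0,1]$.

\paragraph{Construction.}
Let $u_0:=0$, and let $u_1,\dots,u_N$ be independent and uniform in the unit ball of $\real^{n-1}$.
For $0\le i\le N$, the depth $a_i$, center $\gamma_i$, and coordinate width $\omega_i$ of well $i$ are defined by
\begin{align*}
\bar a_i(s)&:=\chi(s-s_i+1)+2\int_{-\infty}^s\bigl(\chi(t-s_i)-\chi(t-s_{i+1})\bigr)dt+h_{i-1}\,\chi\Bigl(\frac{s-s_i}R-1\Bigr),\\
a_i(s)&:=\bar a_i(s)-h_i\,\chi\Bigl(\frac{s-s_{i+1}}R-1\Bigr),\\
\gamma_i(s)&:=y_{i-1}+e^{-\mu s_i}\theta(s-s_i)\,u_i,\qquad\theta(\tau):=\int_0^\tau\chi(t-1)\,\eta(4t/D)\,dt,\\
\omega_i(s)&:=e^{-\mu s}\sqrt{1+\bar a_i(s)}+\lambda_ie^{-\mu s_{i+1}}\chi\Bigl(\frac{s-s_{i+1}}{\lambda_i}+2\Bigr).
\end{align*}
Here $y_{-1}:=0$ and $y_i:=\gamma_i(+\infty)$.
We set $h_i:=0$ if $i$ is permanent or $i\in\{-1,N\}$, and $h_i:=\bar a_i(+\infty)$ otherwise.
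We call the second term of $\omega_i$ the \emph{widening}.
Note that $\theta(\tau)=0$ for $\tau\le1$, that $\theta(\tau)\ge\min\{\tau,D/4\}-2$, and that $\theta$ is constant for $\tau\ge D/2$.
In particular, each well comes to rest before it widens.

Let $\iota>0$ be a small constant and $\Psi(t):=\int_t^\infty\eta(t'/3)\,dt'$.
With $\eta_i:=\eta(|y-\gamma_i(s)|/\omega_i(s))$ and $Y_i:=e^{\mu s_{i+1}}(y-y_i)$, define
\begin{gather*}
W_i:=-a_i(s)\,\eta_i,\qquad
V_i:=-\iota\lambda_i\,\Psi\Bigl(\frac{\sqrt{1+|Y_i|^2}}{\lambda_i}\Bigr)\,\eta\Bigl(\frac{|s-s_{i+1}|}{\lambda_i}\Bigr),\\
\phi_i:=W_i+V_i,\qquad F:=\bg+\sum_{i=0}^N\phi_i .
\end{gather*}
The shallow \emph{funnel} $V_i$ tilts the floor of well $i$ toward the place where well $i+1$ is born.
The term $\phi_i$ depends only on $u_1,\dots,u_i$.

The first lemma shows that $F$ is smooth and is nearly stationary only at the end of the chain.

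\begin{lemma}\label{lem:shape}
There is $\iota>0$, depending only on $n$, such that the following hold for large $H$ and all $u_1,\dots,u_N$.
\begin{enumerate}[label=(\roman*)]
\item $\norm{\Hess F}\le C$ and $F(o)-\inf F\le15qH$. At each point, at most four of the $\phi_i$ have a nonzero gradient.
\item If $\norm{\grad F(s,y)}\le\iota^2$, then $e^{\mu s_N}|y-y_N|\le22R$.
\end{enumerate}
\end{lemma}
\begin{proof}
The constants $C$ in this proof do not depend on $\iota\in(0,1)$.

\emph{Step 1: the wells are nested.}
The definitions give $0\le a_i\le\bar a_i\le7H$.
The depth $a_i$ vanishes for $s\le s_i-1$.
Unless $i$ is permanent or $i=N$, it also vanishes for $s\ge s_{i+1}+2R$.
For $s\ge s_i-1$,
\begin{equation}\label{eq:width}
\bar w_i(s):=e^{\mu s_i}\omega_i(s)\le11R,\qquad\text{and}\qquad\bar w_i(s)\le3\sqrt H\ \text{ before the widening.}
\end{equation}
For permanent $i$, this uses $\lambda_ie^{-\mu H}\le1$.

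We claim that if $i<j$ and $a_i(s),a_j(s)>0$, then on the slice $s$ the support of $\eta_j$ lies in the interior of the floor $\{\eta_i=1\}$.
Measure lengths in $y$ in units of $e^{-\mu s_{i+1}}$.
The floor of well $i$ has center $y_i$ and radius at least $\lambda_i$.
If $i$ is not permanent, then $j=i+1$ and $s\le s_j+2R$, so the support of $\eta_j$ lies within $2R+6\sqrt H<\lambda_i$ of $y_i$.
If $i$ is permanent, it lies within $D\sum_{l\ge0}e^{-\mu lD}+22R\le3/\mu<\lambda_i$ of $y_i$.
This proves the claim.
The same sum, or the bound $mD$ when $\mu=0$, shows that $|y|=o(H)$ on the support of every $W_i$.

At a given point, at most one well has a nonconstant $\eta_i$ and positive depth, and at most two wells have a nonconstant depth.
The funnels have disjoint ranges of $s$.
Hence at most four terms have a nonzero gradient, and only boundedly many have a nonzero Hessian.
Also, $\sum_ia_i\le7H(q+1)$, $|V_i|\le H$, and $F(o)\le\bg(o)=\min\bg$.
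This gives $F(o)-\inf F\le15qH$.

\emph{Step 2: derivative bounds.}
Omit the index $i$, and put $v:=\sqrt{1+\bar a}$ and $w:=e^{\mu s}\omega\ge v$.
The terms containing $h_{i-1}$ and $h_i$ vary only where $\bar a\ge R$, and $H/R\le\sqrt R$.
Therefore
\begin{equation}\label{eq:depth}
|a'|+|\bar a'|\le C\min\{v,H/R\},\qquad|a''|+|\bar a''|\le C .
\end{equation}
It follows that $|v'|\le C$ and $v|v''|\le C$.
We have $|\theta''|\le C/D$ outside $[1,2]$, and $v\le C$ when $s-s_i\in[1,2]$.
Together with $\mu v\le1$ and $v\le\min\{\lambda_i,D\}$, this gives
\[
e^{\mu s}(|\gamma'|+|\omega'|)\le C,\qquad e^{\mu s}(|\gamma''|+|\omega''|)\le C/v .
\]
Thus $z:=(y-\gamma)/\omega$ satisfies $|\partial_sz|\le C/w$, $|\nabla^\perp\partial_sz|\le C/w^2$, and $|\partial_s^2z|\le C/(vw)$ wherever $|z|\le2$.
In particular,
\begin{equation}\label{eq:grad}
|\nabla^\perp W_i|=\frac{a_i}{w_i}|\eta'(|z|)|,\qquad|\partial_sW_i+a_i'\eta_i|\le C|\nabla^\perp W_i| .
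\end{equation}
In the orthonormal frame $(\partial_s,e^{-\mu s}\partial_{y})$, the connection coefficients are at most $\mu$ in absolute value.
Hence
\[
\norm{\Hess W_i}\le C\left(|a''|+\frac{|a'|}w+\frac a{vw}+\mu\norm{\grad W_i}\right)\le C .
\]
Since $\mu\lambda_i\le10$, we have $\norm{\grad V_i}+\norm{\Hess V_i}\le C\iota$.
Lemma \ref{lem:geom}(ii) gives $\norm{\Hess\bg}\le1+\mu$.
This proves (i).

\emph{Step 3: a necessary condition for a small gradient.}
Suppose that $\norm{\grad F(s,y)}\le\iota^2$, and put $\Theta:=\sum_ia_i'\eta_i$.
We show that, for small $\iota$ and large $H$,
\begin{equation}\label{eq:nec}
s\ge s_0+1,\qquad|\nabla^\perp W_i|\le C\iota\ \text{ for all }i,\qquad\tfrac1{10}<\Theta<\tfrac32 .
\end{equation}

If $s\le H/2$, then $F=\bg+W_0$, and both terms are nondecreasing in $|y|$.
Each therefore has $|\nabla^\perp|\le\iota^2$, and \eqref{eq:grad} gives $|\partial_s\bg-\Theta|\le C\iota^2$.
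Hence $\Theta<3/2$.
If $\Theta\le1/10$, then $\norm{\grad\bg}\le1/5$ and $\varrho\le1/4$; this is impossible because $\Theta=2$ on that ball.
So $\Theta>1/10$, the point lies in the support of $W_0$, and $\partial_s\bg>0$.
On the part of that support with $s\le s_0+1$, we have $s\in[-11,-9]$ and $|y|\le C$.
There $\partial_s\bg<0$, directly for $\mu=0$ and by \eqref{eq:dist} for small $\mu>0$.
This proves \eqref{eq:nec} for $s\le H/2$.

If $s\ge H/2$, then $\norm{\grad\bg}=1-o(1)$ and the funnels contribute at most $C\iota$.
So the point lies in the support of a well.
There $|y|=o(H)$, which gives $\grad\bg=\partial_s+o(1)$.
At most one $\nabla^\perp W_i$ is nonzero, and it must have norm at most $C\iota$.
Now \eqref{eq:grad} gives $|1-\Theta|\le C\iota$, which proves \eqref{eq:nec}.

\emph{Step 4: locating the point.}
Suppose that $s\in[s_i+1,s_{i+1}]$ with $0\le i\le N$.
Then $a_i'=2+A$ and $a_{i-1}'=-A$ for some $A\ge0$, while $a_{i+1}'\ge0$ and the other depths are constant.
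(Depths with indices $-1$ and $N+1$ are read as zero.)
On this interval $a_i\ge s-s_i$, which implies $w_i\le Ca_i$.
If $A\ne0$, the widening has not begun, so $A\le Cv_i\le Ca_i/w_i$.
By \eqref{eq:eta}, \eqref{eq:grad}, and \eqref{eq:nec},
\[
(2+A)\min\{\eta_i,1-\eta_i\}\le C|\nabla^\perp W_i|\le C\iota .
\]
If $\eta_i\le1/2$, nesting gives $a_{i+1}'\eta_{i+1}=0$, so $\Theta\le C\iota$.
If $\eta_i>1/2$, then $\Theta\ge(2+A)\eta_i-A\ge2-C\iota$.
Both cases contradict \eqref{eq:nec}.

Suppose next that $s\in[s_i,s_i+1]$ with $1\le i\le N$.
Then $a_{i-1}'$ and $a_i'$ are nonnegative and sum to $2$, and the other depths are constant.
By nesting, \eqref{eq:nec} forces $\eta_{i-1}>0$ and $\eta_i<1$.
Both wells are centered at $y_{i-1}$, so $1\le|Y_{i-1}|\le\frac52\lambda_{i-1}$.
Differentiate in the unit transverse direction pointing away from $y_{i-1}$.
The funnel $V_{i-1}$ contributes at least $\iota/2$.
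The two wells contribute nonnegative amounts, the earlier wells contribute zero, and the background contributes $o(1)$.
This contradicts $\norm{\grad F}\le\iota^2$.

Hence $s\ge s_{N+1}$, where $\Theta=a_N'\eta_N$ and $\gamma_N=y_N$.
So $\eta_N>0$, and (ii) follows from \eqref{eq:width}.
\end{proof}

The second lemma shows that each term is hard to detect. It is the only place where $n\ge4$ is needed.
We write $\epc_j$ and $\prb_j$ for integration over $u_j$ alone, with the other directions fixed.

\begin{lemma}\label{lem:hide}
For large $H$, every point $x$, and $1\le i\le N$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\epc_i[\norm{\grad\phi_i(x)}^2]\le C$.
\item If $i\ge2$, then $\epc_{i-1}[\norm{\grad\phi_i(x)}^2]\le CH^{-1/15}$.
\item If $j<i$ is permanent, then $\prb_j(\grad\phi_i(x)\ne0)\le H^{-30}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The vector $u_j$ lies in a given ball of radius $t$ with probability at most $\min\{1,t^{n-1}\}\le t^3$.
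Let $x=(s,y)$ and $\tau:=s-s_i$; we may assume $\tau\ge-1$.
Measure lengths in $y$ in units of $e^{-\mu s_i}$.
On the slice $s$, the support of $W_i$ has radius at most $2\bar w_i$, and that of $V_i$ has radius at most $60R$.
By \eqref{eq:width}--\eqref{eq:grad},
\[
\norm{\grad W_i}\le C\min\{v_i,H/\bar w_i\},\qquad\norm{\grad V_i}\le C .
\]

(i) Only $W_i$ needs attention, and its gradient is bounded for $\tau\le4$.
For $\tau\ge4$, the point $x$ lies in its support with probability at most $(2\bar w_i/\theta(\tau))^3$.
If $4\le\tau\le R$, then $v_i,\bar w_i\le C\sqrt\tau$ and $\theta(\tau)\ge\tau/2$, so the expectation is at most $C\tau^{-1/2}$.
If $\tau\ge R$, the expectation is at most $CH^2\bar w_i/\theta(\tau)^3$.
Before the widening, this is at most $CH^{5/2}/R^3=C$.
Once the widening has begun, it is at most $CH^2R/D^3=CH^{-1/15}$.

(ii) The vector $u_{i-1}$ affects $\phi_i$ only through a translation in $y$ by $\vartheta u_{i-1}$, where $\vartheta\ge D/5$ in our units.
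The expectation is therefore at most $CH^2\bar w_i/D^3+C(R/D)^3\le CH^{-1/15}$.

(iii) Since $s_i\ge s_j+H$, the vector $u_j$ translates $\phi_i$ by $\vartheta u_j$ with $\vartheta\ge e^{\mu H}D/5=H^{10}D/5$.
The probability is at most $C(R/D)^3H^{-30}$.
\end{proof}

Using Lemmas \ref{lem:shape} and \ref{lem:hide}, we obtain the lower bound.

\begin{theorem}\label{thm:four}
Fix $n\ge4$, $\kappa\le0$, and $L,\Delta,\sigma>0$, and let $M$ be the $n$-dimensional Hadamard manifold of constant curvature $\kappa$.
For all sufficiently small $\eps$ and every $b$,
\[
b\Kr(b)\ge\begin{cases}\eps^{-2-1/16}&\text{if }\kappa=0,\\ \eps^{-3-1/32}&\text{if }\kappa<0.\end{cases}
\]
\end{theorem}
\begin{proof}
It suffices to treat $b=1$. The notation $\asymp$ hides constants that depend on the fixed data.

\emph{Scaling.}
Let $C_1$ be the Hessian bound in Lemma \ref{lem:shape}, and put
\[
g:=\eps/\iota^2,\qquad\ell:=C_1g/L,\qquad S:=\sigma^2/(4g^2)\asymp\eps^{-2}.
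\]
Dividing distances on $M$ by $\ell$ gives the model above with $\mu=\nu\ell$ and $o=x_0$.
The function $f:=g\ell F$ is $L$-smooth on $M$.
It has gradient norm at most $\eps$ exactly where $F$ has gradient norm at most $\iota^2$ in the model.

If $\kappa=0$, take $H:=\Delta/(15g\ell)\asymp\eps^{-2}$.
If $\kappa<0$, let $H\asymp\eps^{-1}\log(1/\eps)$ be the large root of $\mu H=10\log H$, and take $q:=\lfloor\Delta/(15Hg\ell)\rfloor\asymp1/(\eps\log(1/\eps))$.
In both cases $f(x_0)-\inf f\le\Delta$.
Moreover, $NS\asymp\eps^{-2-2/31}$ in the first case, and $NS\asymp\eps^{-3-1/31}(\log(1/\eps))^{-30/31}$ in the second.
It is thus enough to show that $T<c_1NS/4$ calls do not suffice, for a small constant $c_1\in(0,1)$.

\emph{The oracle.}
We work in the model.
Let $p_i(x):=\min\{1,\norm{\grad\phi_i(x)}^2/S\}$, and let the $\xi_{t,i}$ be independent and uniform on $[0,1]$.
Say that term $i\ge1$ \emph{fires} at $(t,x)$ if $\xi_{t,i}<p_i(x)$.
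The $t$th call, made at $x$, returns
\[
\grad(\bg+\phi_0)(x)+\sum_{i\text{ fires at }(t,x)}\frac{\grad\phi_i(x)}{p_i(x)} .
\]
This is unbiased, and its variance is at most $4S$ by Lemma \ref{lem:shape}(i).
After scaling it satisfies (C1).

Fix an algorithm that makes $T$ calls.
For $0\le j\le N$, let \emph{run $j$} be its execution when the terms with index greater than $j$ are deleted from the oracle.
Run $N$ is the true run.
Run $j$ is determined by the $\sigma$-field $\mathcal G_j$ generated by the coins of the algorithm and by $(u_i,\xi_{\cdot,i})_{i\le j}$.
We say that a term, deleted or not, fires \emph{along run $j$} at time $t$ if it fires at $(t,x)$, where $x$ is the $t$th query of run $j$.
The true run makes the same queries as run $j$ up to and including the first time that a term with index greater than $j$ fires.

For $j\ge1$, let $t_j$ be the first time that term $j$ fires along run $j-1$; it is $\mathcal G_j$-measurable.
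Let $t_j^*$ be the first time that a term with index at least $j$ fires along the true run.
These times are $\infty$ if there is no such firing by time $T$, and $t_0=t_0^*:=0$.

\emph{Unlikely events.}
Let $\mathcal B$ be the event that some term $i$ fires along some run $j$, where a permanent index lies strictly between $j$ and $i$.
This event is empty if $\kappa=0$.
Otherwise $N,S\le H^2$, and Lemma \ref{lem:hide}(iii) gives $\prb(\mathcal B)\le N^2TH^{-30}=o(1)$.

For $k\in\{0,m,\dots,N-m\}$, call $k$ \emph{good} if both of the following hold.
\begin{enumerate}[label=(\alph*)]
\item For all $j\ge k$ and $j+2\le i\le k+m$, term $i$ does not fire along run $j$ during $(t_k,t_k+mS]$.
\item For at least $m/2$ indices $j\in\{k,\dots,k+m-1\}$, term $j+1$ does not fire along run $j$ during $(t_j,t_j+c_1S]$.
\end{enumerate}
Condition on $\mathcal G_j$, which fixes run $j$ and these time windows.
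The range of $s$ on which each term is supported is deterministic, and at most three of the ranges for $\phi_{k+1},\dots,\phi_{k+m}$ contain a given $s$.
By Lemma \ref{lem:hide}(ii), condition (a) fails with probability at most
\[
m\cdot mS\cdot CH^{-1/15}/S\le CH^{2/31-1/15}=o(1).
\]
By Lemma \ref{lem:hide}(i), each firing in (b) has probability at most $Cc_1$.
By Markov's inequality, (b) fails with probability at most $2Cc_1$, which is at most $1/100$ for small $c_1$.
Another application of Markov's inequality shows that, with probability at least $9/10$, the event $\mathcal B$ does not occur and at least $q/2$ values of $k$ are good.

\emph{Progress is slow.}
On that event, suppose that $t_N^*\le T$.
For each $k\in\{0,m,\dots,N-m\}$, the absence of $\mathcal B$ gives $t_k^*=t_k<t_{k+1}^*$.
Let $k$ be good, and suppose that $t_{k+m}^*\le t_k+mS$.
For $k\le j<k+m$, the time $t_{j+1}^*$ then lies in $(t_k,t_k+mS]$, and the true run agrees with run $j$ up to this time.
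By (a) and the absence of $\mathcal B$, term $j+1$ is the only term with index greater than $j$ that fires at this time.
Hence $t_j^*=t_j$ for $k\le j\le k+m$, and these times are strictly increasing.
Condition (b) now gives
\[
t_{k+m}^*-t_k^*\ge c_1mS/2 .
\]
This inequality also holds if $t_{k+m}^*>t_k+mS$.
Summing over the good $k$ gives $t_N^*\ge c_1NS/4>T$, a contradiction.

Thus, with probability at least $9/10$, term $N$ never fires, and the output equals that of run $N-1$.
The latter is independent of $u_N$.
By Lemma \ref{lem:shape}(ii), it is correct with probability at most $C(R/D)^3=o(1)$.
The success probability, averaged over $u_1,\dots,u_N$, is at most $1/10+o(1)$.
It is therefore less than $2/3$ for some fixed choice of these directions.
\end{proof}

\subsection{Optimal SFO Complexity and Critical Batch Size}
We now combine the bounds.

\begin{corollary}\label{cor:sfo}
Fix $L,\Delta,\sigma>0$ and the manifold, and let $\eps\to0$.
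\begin{enumerate}[label=(\roman*)]
\item On $\real^n$, the optimal SFO complexity $\Kr(1)$ is $\eps^{-2+o(1)}$ if and only if $n\le3$.
\item On $\hyp^n$ with $n\ge2$, it is $\eps^{-3+o(1)}$ if and only if $n\le3$.
\item It is $\eps^{-3+o(1)}$ on every Hadamard manifold of dimension at most three that has bounded curvature and satisfies Assumption \ref{asm:growth} with $\kappa<0$. This includes $\mathcal S^2_{++}$.
\end{enumerate}
For $n\le3$, the upper and lower bounds differ by a factor $\mathcal O(\log^7(1/\eps))$.
\end{corollary}
\begin{proof}
For $n\le3$, apply Theorems \ref{thm:upper} and \ref{thm:fano} with $b=1$. For $n\ge4$, apply Theorem \ref{thm:four}.
\end{proof}

In \cite{si}, the critical batch size minimizes $Kb$ for RSGD with a given step size rule, where $K$ is computed from an upper bound.
When the algorithm is optimized as well, $b=1$ always minimizes $Kb$.
The relevant threshold is then the batch size at which increasing $b$ stops reducing $K$ proportionally.

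\begin{theorem}\label{thm:critical}
Let $n\le3$, and suppose \eqref{eq:small} and Assumption \ref{asm:growth}.
Put
\[
b^\star:=\frac{\zeta\sigma^2}{L\Delta}=\frac{\sigma^2}L\max\left\{\frac1\Delta,\frac{\sqrt{|\kappa|}}\eps\right\}.
\]
Then, for every batch size $b$,
\[
c\,\frac{L\Delta}{\eps^2}\left(1+\frac{b^\star}b\right)\le\Kd(b)\le C\Lambda^7\,\frac{L\Delta}{\eps^2}\left(1+\frac{b^\star}b\right),
\]
where $c$ depends only on $n$ and $c_0$.
\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{thm:upper}. The lower bound follows by averaging the bounds in Theorems \ref{thm:fano} and \ref{thm:det}.
\end{proof}

For deterministic algorithms, and up to logarithms, every batch size $b\le b^\star$ attains the optimal SFO complexity, and every $b\ge b^\star$ attains the optimal number of steps.
The critical batch size is independent of $\eps$ in the Euclidean case and grows like $1/\eps$ in the hyperbolic case.
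The corresponding threshold in the RSGD bound \eqref{eq:rsgd} is $\sigma^2/\eps^2$.

\section{Conclusion}\label{sec:conclusion}
In dimension at most three, the number of stochastic gradients needed to find an $\eps$-stationary point of a smooth nonconvex function is, up to logarithms, $\eps^{-2}$ on Euclidean space and $\eps^{-3}$ on hyperbolic space.
Convex functions already require these numbers.
For deterministic algorithms on these spaces, the same bounds give the optimal number of steps at every batch size and the critical batch size, again up to logarithms.
In every dimension $n\ge4$, both exponents are strictly larger.

The exact exponents for $n\ge4$ are not determined here, and we have not optimized the numbers $1/16$ and $1/32$ or the logarithmic factors.
For $b>b^\star$, our lower bound on the number of steps matches the upper bound only for deterministic algorithms.
Algorithm \ref{alg:trap} uses the values of $L$, $\Delta$, $\sigma$, and $\kappa$, and its practical performance has not been tested.

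\end{document}
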